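\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\bh}{{\bm h}}
\newcommand{\trans}{^{\intercal}}

\begin{document}

\title{The martingale condition under discretely sampled actions in\\ mean-field control with common noise: an elementary proof}
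\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The q-learning algorithms of \cite{RenII} rest on a theorem stating that the martingale orthogonality condition is asymptotically unchanged when the conditional state distributions of the relaxed dynamics are replaced by those produced by discretely sampled actions. The original argument uses second-order It\^o calculus on the Wasserstein space, and assumes that a Kolmogorov equation on that space has a classical solution. We give a proof that needs neither. A first-order Taylor inequality reduces the theorem to elementary test processes. For these it follows from the convergence in probability of the conditional state distributions, which we obtain from tightness, the ordinary It\^o formula for quadratic polynomials, and the law of large numbers. One Lipschitz derivative of the candidate value function is enough, and the candidate Iq-function need not be differentiable. Two examples show that a tacit time-continuity condition on the policy cannot be dropped, and that no rate holds in this generality.
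\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) works with two models of the same system. The theory is developed for the relaxed dynamics of \cite{WZZ20}, whose coefficients are averaged over a randomized policy. The data come from a system in which actions are drawn on a time grid and held in between. \cite{JZ22,JZ23} characterized value functions and q-functions by martingale conditions, and \cite{WY25} extended this approach to mean-field control (MFC) by means of an integrated q-function (Iq-function). For a single agent, the passage from sampled to relaxed dynamics is studied in \cite{BT24} and \cite{JOZ25}; see \cite{K26} for open-loop controls.

\cite{RenI,RenII} treat MFC with controlled common noise. There the martingale condition concerns a process $M^\bh$ evaluated along the relaxed conditional state distribution $\mu^\bh$ of a test policy $\bh$. The social planner observes only its analogue $M^{\Dc,\bh}$, evaluated along the distribution $\mu^{\Dc,\bh}$ produced by sampling on a grid $\Dc$. The main theorem of \citet[Theorem 3.4]{RenII} asserts that
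\begin{align}\label{eq:main}
\lim_{|\Dc|\to0}\E\Big[\int_t^T\eta_s\,d\big(M_s^\bh-M_s^{\Dc,\bh}\big)\Big]=0
\end{align}
for every square-integrable test process $\eta$ adapted to the common noise.

The argument given there computes both drifts by the second-order It\^o formula along conditional measure flows. It compares them through the weak error estimate of \citet[Lemma 3.4]{RenI}. That estimate uses the same It\^o formula again, a Feynman--Kac representation, and the hypothesis that a Kolmogorov equation on $\Pc_2(\R^d)$ has a classical solution with Lipschitz second derivatives. Moreover, it bounds $|\E[f(\mu_s^{\Dc,\bh})-f(\mu_s^\bh)]|$, whereas it is invoked to bound $\E|f(\mu_s^{\Dc,\bh})-f(\mu_s^\bh)|^2$. A further step is therefore needed; see Remark \ref{rmk:necessary}.

The closest work on that step is \cite{JWYY26}. It establishes a diffusion limit for a different scheme, namely a discrete-time mean-field recursion with randomized actions and general noises. The limit is identified through a two-level martingale problem on a space of paths and measures, whose second level is posed conditionally on the whole history of the common noise.

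We prove \eqref{eq:main} with finite-dimensional stochastic calculus only, and use no lemma from these papers. There are three simplifications.
\begin{itemize}
\item[(i)] The drifts are bounded, but never computed or compared. A first-order Taylor inequality shows that the expectation in \eqref{eq:main} is a bounded linear functional of $\eta$, uniformly in $\Dc$. We may then take $\eta=\zeta\mathbf 1_{(u,v]}$, and the stochastic integral disappears. This removes the It\^o formula on $\Pc_2(\R^d)$.
\item[(ii)] For such $\eta$, all that is needed is that $\mu^{\Dc,\bh}\to\mu^\bh$ in probability. Compactness and Gronwall's lemma give this, so the Kolmogorov equation and the hypothesis on its solvability are removed.
\item[(iii)] The delicate point in the limit is that the noise created by sampling must be independent of the common noise and of the limiting flow. We follow countably many agents at once. Their noises turn out to be i.i.d., and each has the same joint law with the common data, so independence follows from the law of large numbers. This removes the conditional martingale problem.
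\end{itemize}

The individual tools have earlier sources. Freezing the state at the last grid point and averaging over the action is done in \cite{JOZ25} and \cite{RenI,RenII}. Compactness arguments for conditional McKean--Vlasov equations appear in \cite{HSS21} and \cite{JWYY26}, and deducing tightness of random measures from their means follows \cite{S91}. Representing a conditional law by infinitely many exchangeable particles is an idea of \cite{KX99}. The Brownian representation of the residual martingale is classical, and is used in related settings by \cite{JWYY26} and \cite{K26}. Taylor expansions along conditional flows lead to the It\^o formula in \cite{FTT24}, and a chain rule with a single derivative is given in \cite{BTW23}. Our contribution is the way these tools are combined in (i)--(iii).

Section \ref{sec:setup} recalls the model and lists the hypotheses. Section \ref{sec:main} states the theorem and reduces it to the convergence of the conditional state distributions, which is proved in Section \ref{sec:flow}. Section \ref{sec:examples} contains the two examples.

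\paragraph{Notations} For a separable Banach space $E$, $\Pc_2(E)$ is the set of probability measures $\nu$ with $\|\nu\|_2^2:=\int|x|^2\nu(dx)<\infty$, endowed with the Wasserstein distance $\Wc_2$. A subset of $\Pc_2(E)$ is relatively compact if it is tight and has uniformly integrable second moments \citep[Proposition 7.1.5]{AGS08}. We write $\Pc_2=\Pc_2(\R^d)$, $\partial_\mu$ for the L-derivative, and $S^+$ for the Moore--Penrose inverse of a matrix $S$. Constants $C$ may change from line to line and never depend on the grid. The standard results of stochastic calculus that we call by name are in \cite{KS91}; BDG stands for Burkholder--Davis--Gundy.

\section{Setup and Preparations}\label{sec:setup}

\subsection{Relaxed and sampled dynamics}

Fix $t\in[0,T)$ and $\mu\in\Pc_2$. We work on a product space $\Omega^0\times\Omega^1$. The first factor carries the common Brownian motion $B$, with augmented filtration $\G=(\Gc_s)$. The second carries an initial state $\xi\sim\mu$, Brownian motions $W$ and $\widetilde W$, and uniform variables $U=(U_i)_{i\ge0}$, all independent. We write $\E^0=\E[\,\cdot\,|\Gc_T]$ for integration over $\Omega^1$. For the state processes below, $\Lc(X_s|\Gc_s)=\Lc(X_s|\Gc_T)$.

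The action set $\Ac$ is a closed subset of a Euclidean space. On the coefficients and the running reward we impose the standing assumption of \cite{RenII}.

\begin{Assumption}\label{ass:model}
The functions $b,\sigma,\sigma_o,r$ of $(s,x,\nu,a)\in[0,T]\times\R^d\times\Pc_2\times\Ac$ are continuous. The first three are Lipschitz in $(x,\nu)$, uniformly in $(s,a)$, and
\[
|b|^2+|\sigma|^2+|\sigma_o|^2+|r|\le C\big(1+|x|^2+\|\nu\|_2^2+|a|^2\big).
\]
\end{Assumption}

A test policy is a Borel kernel $\bh(da|s,x,\nu)$. We put
\[
f_\bh(s,x,\nu)=\int_\Ac f(s,x,\nu,a)\,\bh(da|s,x,\nu),\qquad \hat r_\bh(s,\nu)=\int_{\R^d} r_\bh(s,x,\nu)\,\nu(dx).
\]
The relaxed dynamics start from $X_t^\bh=\xi$ and read
\begin{align}\label{eq:relaxed}
dX_s^\bh=b_\bh(s,X_s^\bh,\mu_s^\bh)\,ds+\sigma_{o,\bh}(s,X_s^\bh,\mu_s^\bh)\,dB_s+S_\bh(s,X_s^\bh,\mu_s^\bh)\,d\widetilde W_s,
\end{align}
where $\mu_s^\bh=\Lc(X_s^\bh|\Gc_s)$ and $S_\bh$ is a Borel matrix function with
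\begin{align}\label{eq:S}
S_\bh S_\bh\trans=(\sigma\sigma\trans+\sigma_o\sigma_o\trans)_\bh-\sigma_{o,\bh}\sigma_{o,\bh}\trans.
\end{align}
In the notation of \cite{RenII}, $S_\bh=(\sigma_\bh,{\rm std}_\bh(\sigma),{\rm std}_\bh(\sigma_o))$, and $\widetilde W$ collects the three idiosyncratic Brownian motions.

Let $\Dc=\{t=s_0<\dots<s_n=T\}$ be a grid of mesh $|\Dc|$, and let $\delta(s)=s_i$ on $[s_i,s_{i+1})$. From now on we omit $\bh$ from the sampled quantities. The sampled dynamics start from $X_t^\Dc=\xi$ and read
\begin{align}\label{eq:sampled}
dX_s^\Dc=b(s,X_s^\Dc,\mu_s^\Dc,a_s^\Dc)\,ds+\sigma_o(s,X_s^\Dc,\mu_s^\Dc,a_s^\Dc)\,dB_s+\sigma(s,X_s^\Dc,\mu_s^\Dc,a_s^\Dc)\,dW_s,
\end{align}
where $\mu_s^\Dc=\Lc(X_s^\Dc|\Gc_s)$. On $[s_i,s_{i+1})$ the action is $a_s^\Dc=\phi_\bh(s_i,X_{s_i}^\Dc,\mu_{s_i}^\Dc,U_i)$, for a Borel map $\phi_\bh$ such that $\phi_\bh(s,x,\nu,U_i)$ has law $\bh(\cdot|s,x,\nu)$.

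\begin{Assumption}\label{ass:policy}
The test policy has the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item For some $p>2$, $\int|a|^p\,\bh(da|s,x,\nu)\le C(1+|x|+\|\nu\|_2)^p$.
\item There is a set $\Tc\subset[0,T]$ of full Lebesgue measure such that $\bh$ is weakly continuous at every point of $\Tc\times\R^d\times\Pc_2$.
\item The coefficients of \eqref{eq:relaxed} are Lipschitz in $(x,\nu)$, uniformly in $s$.
\end{enumerate}
\end{Assumption}

By Picard iteration, \eqref{eq:relaxed} and \eqref{eq:sampled} have unique strong solutions with $\E\sup_s|X_s|^2<\infty$, and their conditional laws are $\Wc_2$-continuous in time.

Conditions (i) and (ii) have the following consequence. Let $f$ be continuous, with at most quadratic growth in $(x,\|\nu\|_2,a)$. Then $f_\bh$ has quadratic growth and, by uniform integrability, is continuous at every point whose time coordinate lies in $\Tc$. The same holds for a function of two actions that are averaged independently. In particular, $\hat r_\bh(s,\cdot)$ is continuous on $\Pc_2$ for $s\in\Tc$.

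\subsection{The martingale condition}

Let $\Vc$ be the class of functions $V:[0,T]\times\Pc_2\to\R$ that are L-differentiable in the measure and satisfy
\begin{gather*}
|\partial_\mu V(s,\nu)(x)-\partial_\mu V(s,\nu')(x')|\le C\big(|x-x'|+\Wc_2(\nu,\nu')\big),\\
|\partial_\mu V(s,\nu)(x)|\le C(1+|x|+\|\nu\|_2),\qquad |V(s,\nu)-V(s',\nu)|\le C(1+\|\nu\|_2^2)|s-s'|.
\end{gather*}
Such a function is continuous and has quadratic growth. If $Y,Y'$ have laws $\nu,\nu'\in\Pc_2$, integrating the derivative along the segment from $Y$ to $Y'$ gives
\begin{align}\label{eq:taylor}
\big|V(s,\nu')-V(s,\nu)-\E[\partial_\mu V(s,\nu)(Y)\cdot(Y'-Y)]\big|\le C\,\E|Y'-Y|^2.
\end{align}

\begin{Assumption}\label{ass:critic}
The candidate value function $\hat J$ belongs to $\Vc$. The candidate Iq-function $(s,\nu)\mapsto\hat q^0(s,\nu,\bh)$ is Borel, continuous in $\nu$, and bounded in absolute value by a polynomial in $\|\nu\|_2$.
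\end{Assumption}

For a discount rate $\beta$, set
\begin{align}\label{eq:M}
M_s^\bh=e^{-\beta s}\hat J(s,\mu_s^\bh)+\int_t^se^{-\beta u}\big(\hat r_\bh(u,\mu_u^\bh)-\hat q^0(u,\mu_u^\bh,\bh)\big)\,du,
\end{align}
and define $M^\Dc$ by the same formula with $\mu^\Dc$ in place of $\mu^\bh$.

\begin{Remark}\label{rmk:hyp}
The theorem in \cite{RenII} does not list its regularity hypotheses. Assumptions \ref{ass:policy} and \ref{ass:critic} retain only part of what its formulation and proof use.
\begin{enumerate}[label=\upshape(\alph*)]
\item Assumption \ref{ass:policy}(i), and the continuity of $\bh$ in $(x,\nu)$, follow from admissibility \citep[Definition 2.2]{RenI}. Continuity in time is not part of that definition. It is used tacitly when the policy-averaged terms at $\delta(s)$ and $s$ are compared, and the theorem is false without it (Section \ref{sec:ex1}).
\item Assumption \ref{ass:policy}(iii) is asserted for all admissible policies in \citet[Section 2.2]{RenI}, where it serves to define $\mu^\bh$. We take it as a hypothesis, and use it only for existence and uniqueness in \eqref{eq:relaxed}.
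\item The class $\Vc$ contains the class $\Cc^{1,2}$ of \citet[Definition 3.1]{RenI}, in which It\^o's formula is applied there. For the bound in time, note that $\partial_\mu V$ is then Lipschitz in $s$, and integrate it from the Dirac mass at the origin to $\nu$.
\item Some growth condition on $\hat q^0$ is needed for the expectation in \eqref{eq:main} to exist. The original proof takes the drift of $M^\bh$ as the terminal value of a $\Cc^{1,2}$ function, which forces quadratic growth.
\end{enumerate}
The solvability hypothesis of \citet[Assumption 3.2]{RenI} is not imposed.
\end{Remark}

\section{Martingale Condition under Discretely Sampled Actions}\label{sec:main}

Assumptions \ref{ass:model}--\ref{ass:critic} are in force in this section and the next.

\begin{Theorem}[Theorem 3.4 of \citealp{RenII}]\label{thm:main}
Let $\eta$ be $\G$-progressively measurable with $\|\eta\|^2:=\E\int_t^T|\eta_s|^2ds<\infty$. Then
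\[
\lim_{|\Dc|\to0}\E\Big[\int_t^T\eta_s\,d\big(M_s^\bh-M_s^\Dc\big)\Big]=0.
\]
If moreover $M^\bh$ is a $\G$-martingale, then $\E[\int_t^T\eta_s\,dM_s^\Dc]\to0$ as $|\Dc|\to0$.
\end{Theorem}

The test process may depend on $\bh$, and no bound uniform in $\bh$ is required. The proof has two ingredients. The first is an a priori bound, which also shows that the integrals above are well defined.

\begin{Lemma}\label{lem:bound}
Let $(X,\nu)$ be either $(X^\bh,\mu^\bh)$ or $(X^\Dc,\mu^\Dc)$, and put $\rho_s=1+\max_{t\le u\le s}\|\nu_u\|_2^2$. For every $V\in\Vc$,
\begin{align}\label{eq:decomp}
dV(s,\nu_s)=\alpha_s\,ds+dL_s,\qquad|\alpha_s|\le C\rho_s,\qquad d\langle L\rangle_s\le C\rho_s^2\,ds,
\end{align}
where $L$ is a continuous $\G$-martingale. Every moment of $\rho_T$ is bounded uniformly in $\Dc$.
\end{Lemma}

\begin{proof}
Let $c_s$ and $\Sigma_s$ be the drift and the full diffusion matrix of $X$. The growth bounds and Assumption \ref{ass:policy}(i) give
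\begin{align}\label{eq:coef}
\E^0\big[|c_s|^2+|\Sigma_s|^2\big]\le C\rho_s.
\end{align}
In the sampled case we use here that $U_i$ is independent of $(B,X_{s_i})$. Also $\E\rho_T\le1+\E\sup_s|X_s|^2<\infty$.

Write $V_s=V(s,\nu_s)$. For $u<v$, let $\Delta=X_v-X_u$ and $P=\partial_\mu V(v,\nu_u)(X_u)$, so that $\E^0|P|^2\le C\rho_u$. Inequality \eqref{eq:taylor}, applied on $\Omega^1$, yields
\begin{align}\label{eq:incr}
\big|V_v-V_u-\E^0[P\cdot\Delta]\big|\le C\,\E^0|\Delta|^2+C\rho_u(v-u).
\end{align}
Condition on $\Gc_u$. Since $P$ is known at time $u$, the martingale part of $\Delta$ does not contribute to $\E[P\cdot\Delta|\Gc_u]$. By the Cauchy--Schwarz inequality, It\^o's isometry and \eqref{eq:coef},
\[
\big|\E[V_v-V_u|\Gc_u]\big|\le\E[K_v-K_u|\Gc_u],\qquad K_s:=C\int_t^s\rho_w\,dw.
\]
Thus $K_s+V_s$ and $K_s-V_s$ are continuous submartingales dominated by $C\rho_T$. The increasing parts $A^\pm$ of their Doob--Meyer decompositions add up to $2K$. Hence $V_s$ is a continuous martingale $L_s$ plus $A^+_s-K_s$, and $|d(A^+-K)|\le dK$. This is the bound on $\alpha$.

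As $\E^0|\Delta|^2\le4\rho_v$, inequality \eqref{eq:incr} also gives
\[
|V_v-V_u|^2\le C\rho_v\,\E^0|\Delta|^2+C\rho_v^2(v-u)^2.
\]
Sum this over the intervals of a partition of $[u,v]$ and let the mesh vanish. The sum of the squared increments of $X$ tends to $\int_u^v|\Sigma_s|^2ds$ in $L^1$. Hence $\langle L\rangle_v-\langle L\rangle_u\le C\rho_v^2(v-u)$ by \eqref{eq:coef}. Since $\rho$ is continuous, \eqref{eq:decomp} follows.

Finally, take $V(s,\nu)=\|\nu\|_2^2$, and let $\tau$ be the first time at which $\rho\ge N$. For $q\ge2$, \eqref{eq:decomp} and the BDG inequality give $\E\rho_{s\wedge\tau}^q\le C+C\int_t^s\E\rho_{u\wedge\tau}^q\,du$. Apply Gronwall's lemma and let $N\to\infty$.
\end{proof}

The second ingredient involves neither $\hat J$ nor $\hat q^0$, and is proved in Section \ref{sec:flow}.

\begin{Proposition}\label{prop:flow}
As $|\Dc|\to0$, $\sup_{t\le s\le T}\Wc_2(\mu_s^\Dc,\mu_s^\bh)\to0$ in probability.
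\end{Proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M$ be $M^\bh$ or $M^\Dc$. By Lemma \ref{lem:bound} with $V=\hat J$, the drift of $M$ is bounded by a polynomial in $\rho_T$, and its martingale part is $\int e^{-\beta s}dL_s$. The integral of $\eta$ against the latter has mean zero, because $\E(\int_t^T\eta_s^2\,d\langle L\rangle_s)^{1/2}\le C(\E\rho_T^2)^{1/2}\|\eta\|<\infty$. Therefore
\begin{align}\label{eq:uniform}
\Big|\E\int_t^T\eta_s\,dM_s\Big|\le C\|\eta\|,
\end{align}
uniformly in $\Dc$. By linearity and density, it suffices to consider $\eta=\zeta\mathbf 1_{(u,v]}$ with $\zeta$ bounded and $\Gc_u$-measurable. In that case
\begin{align}\label{eq:elementary}
\E\int_t^T\eta_s\,dM_s=\E[\zeta(M_v-M_u)].
\end{align}
The functions $\hat J(s,\cdot)$, $\hat q^0(s,\cdot,\bh)$ and, for $s\in\Tc$, $\hat r_\bh(s,\cdot)$ are continuous. By Proposition \ref{prop:flow}, their values at $\mu_s^\Dc$ converge in probability to their values at $\mu_s^\bh$. By Lemma \ref{lem:bound}, these values are bounded in $L^2$ uniformly in $(s,\Dc)$. So $M_s^\Dc\to M_s^\bh$ in $L^1$ for every $s$, which proves the first claim.

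If $M^\bh$ is a martingale, then \eqref{eq:elementary} vanishes for $M=M^\bh$. By \eqref{eq:uniform}, $\E\int_t^T\eta_s\,dM^\bh_s=0$ for every $\eta$, and the second claim follows.
\end{proof}

\begin{Remark}\label{rmk:necessary}
Any proof of the theorem yields convergence in probability of the flows, and not merely convergence in law. Take $\hat J=0$, $r=0$, $\beta=0$ and $\hat q^0=-F$, with $F$ bounded and continuous on $\Pc_2$. The theorem says that $F(\mu^\Dc)\to F(\mu^\bh)$ weakly in $L^2(ds\otimes d\mathbb P)$. Applied to $F^2$ and $\eta=1$, it says that the norms converge. The convergence is therefore strong.
\end{Remark}

\begin{Remark}
By \eqref{eq:uniform}, $\E\int_t^T\eta_s^\Dc\,dM_s^\Dc\to\E\int_t^T\eta_s\,dM_s^\bh$ whenever $\|\eta^\Dc-\eta\|\to0$. This covers test processes $\eta_s^\Dc=F(s,\mu_s^\Dc)$ computed from the data, for continuous $F$ of polynomial growth. Moreover, the constant in \eqref{eq:uniform} depends on $\bh$ only through the bounds in Assumptions \ref{ass:policy}(i) and \ref{ass:critic}. If these are uniform over a measurable family of test policies and $\sup_\bh\|\eta^\bh\|<\infty$, dominated convergence gives the averaged limit used in \citet[Proposition 4.1]{RenII}.
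\end{Remark}

\section{Convergence of the Conditional State Distributions}\label{sec:flow}

\subsection{Tightness}

Let $\Cc=C([t,T];\R^d)$, with the supremum norm $\|\cdot\|_\infty$.

\begin{Lemma}\label{lem:tight}
The variables $\|X^\Dc\|_\infty^2+|a_s^\Dc|^2$, indexed by $(\Dc,s)$, are uniformly integrable. The family $(X^\Dc,\mu^\Dc)_\Dc$ is tight in $\Cc\times C([t,T];\Pc_2)$.
\end{Lemma}

\begin{proof}
The flow $\mu^\Dc$ is independent of $\xi$, and $\E\sup_s\|\mu_s^\Dc\|_2^p\le C$ by Lemma \ref{lem:bound}. Assumption \ref{ass:policy}(i) and the usual BDG and Gronwall estimates, conditionally on $\xi$, thus give
\[
\E\big[\|X^\Dc\|_\infty^p+|a_s^\Dc|^p\,\big|\,\xi\big]\le C(1+|\xi|)^p,\qquad
\E\big[|X_v^\Dc-X_u^\Dc|^p\,\big|\,\xi\big]\le C(1+|\xi|)^p|v-u|^{p/2}.
\]
On $\{|\xi|\le N\}$, the variables in the statement are bounded in $L^{p/2}$. On the complement, their expectation is at most $C\,\E[(1+|\xi|)^2;|\xi|>N]$. Since $p>2$, they are uniformly integrable. Kolmogorov's criterion, applied to $X^\Dc/(1+|\xi|)$, shows that $(X^\Dc)$ is tight.

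We can therefore choose compact sets $Q_i\subset\Cc$ with $\sup_\Dc\E[1+\|X^\Dc\|_\infty^2;X^\Dc\notin Q_i]\le4^{-i}$. By Markov's inequality, with probability at least $1-2^{-N}$ the measure $\Lambda=\Lc(X^\Dc|\Gc_T)$ satisfies
\[
\int_{\Cc\setminus Q_i}(1+\|x\|_\infty^2)\,\Lambda(dx)\le2^{-i}\qquad\text{for all }i>N.
\]
These inequalities define a relatively compact subset of $\Pc_2(\Cc)$. The map sending $\Lambda$ to its flow of marginals is $1$-Lipschitz, so $(\mu^\Dc)$ is tight.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
The flows depend on $B$ only through its increments after $t$, so in this proof $B$ stands for $(B_s-B_t)_{t\le s\le T}$.

\emph{Step 1: a limit with countably many agents.} Take grids $\Dc_j$ with $|\Dc_j|\to0$, and write $\mu^j=\mu^{\Dc_j}$ and $\delta_j$ for the corresponding flow and rounding map. Let $(\xi^k,W^k,U^k)_{k\ge1}$ be independent copies of $(\xi,W,U)$, independent of $B$. Let $X^{j,k}$, with actions $a^{j,k}$, solve \eqref{eq:sampled} on $\Dc_j$ with the $k$-th copy and the same $B$. All these agents have the conditional flow $\mu^j$. By Lemma \ref{lem:tight}, along a subsequence and for the product topology,
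\[
\Xi^j:=\big(B,\mu^\bh,\mu^j,(X^{j,k})_{k\ge1}\big)\ \longrightarrow\ \Xi:=\big(B,\mu^\bh,\lambda,(X^k)_{k\ge1}\big)\quad\text{in law}.
\]
The law of the first two coordinates does not depend on $j$, so $\mu^\bh$ is the same functional of $B$ in the limit. It suffices to prove that $\lambda=\mu^\bh$ almost surely, for then $\sup_s\Wc_2(\mu_s^j,\mu_s^\bh)\to0$ in law along the subsequence.

The following properties pass to the limit:
\begin{enumerate}[label=(\alph*)]
\item the $X_t^k$ are i.i.d.\ with law $\mu$, and the law of $(B,\lambda,X^k)$ does not depend on $k$;
\item $\lambda_s=\Lc(X_s^k|B,\lambda)$.
\end{enumerate}
For (b), let $j\to\infty$ in $\E[F(B,\mu^j)\varphi(X_s^{j,k})]=\E[F(B,\mu^j)\int\varphi\,d\mu_s^j]$, with $F$ and $\varphi$ bounded and continuous. By Fatou's lemma, $\|X^k\|_\infty$ and $\sup_s\|\lambda_s\|_2$ are square integrable.

\emph{Step 2: drifts and brackets.} Fix $k\ne l$. Put $Z^j=(B,X^{j,k},X^{j,l})$ and $\Theta_s^j=(s,Z_s^j,\mu_s^j)$, and define $Z,\Theta$ from $\Xi$ in the same way. For a polynomial $f$ of degree at most two in $z=(y,x,x')$, set
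\[
Hf(s,z,\nu,a,a')=\begin{pmatrix}0\\ b\\ b'\end{pmatrix}\cdot\nabla f(z)+\frac12{\rm Tr}\big(\Gamma\Gamma\trans\nabla^2f\big),\qquad
\Gamma=\begin{pmatrix}I&0&0\\ \sigma_o&\sigma&0\\ \sigma_o'&0&\sigma'\end{pmatrix}.
\]
Unprimed coefficients are evaluated at $(s,x,\nu,a)$ and primed ones at $(s,x',\nu,a')$. The function $Hf$ is continuous and has quadratic growth. Let $\bar Hf(s,z,\nu)$ be its integral against $\bh(da|s,x,\nu)\,\bh(da'|s,x',\nu)$.

Let $u<v$. Let $\Phi^j$ be a fixed bounded continuous function of the restriction of $\Xi^j$ to $[t,u]$, and $\Phi$ the same function of $\Xi$. By It\^o's formula,
\begin{align}\label{eq:ito}
\E\big[\Phi^j\big(f(Z_v^j)-f(Z_u^j)\big)\big]=\int_u^v\E\big[\Phi^jHf(\Theta_s^j,a_s^{j,k},a_s^{j,l})\big]\,ds.
\end{align}
All random variables here and in the next display are uniformly integrable in $(j,s)$, by Lemmas \ref{lem:bound} and \ref{lem:tight}. For $s\in\Tc\cap(u,v)$,
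\begin{align*}
\E\big[\Phi^jHf(\Theta_s^j,a_s^{j,k},a_s^{j,l})\big]
&=\E\big[\Phi^jHf(\Theta_{\delta_j(s)}^j,a_s^{j,k},a_s^{j,l})\big]+o(1)\\
&=\E\big[\Phi^j\bar Hf(\Theta_{\delta_j(s)}^j)\big]+o(1)\ \longrightarrow\ \E\big[\Phi\,\bar Hf(\Theta_s)\big].
\end{align*}
For the first equality, the arguments of the continuous function $Hf$ are tight, and the distance between $\Theta_s^j$ and $\Theta_{\delta_j(s)}^j$ vanishes in probability by tightness in path space. The second holds as soon as $\delta_j(s)\ge u$, because the two actions are drawn at $\delta_j(s)$ with fresh independent uniform variables. The limit uses the continuity of $\bar Hf$ at times in $\Tc$.

Letting $j\to\infty$ in \eqref{eq:ito}, we find that $f(Z_s)-\int_t^s\bar Hf(\Theta_u)\,du$ is a martingale in the filtration of $\Xi$. Linear $f$ identify the drift of $Z$, and quadratic $f$ then identify its bracket. Let $b^k,\sigma_o^k,S^k$ denote $b_\bh,\sigma_{o,\bh},S_\bh$ evaluated at $(s,X_s^k,\lambda_s)$. We obtain that $B$ is a Brownian motion in this filtration, that $X^k$ has drift $b^k$, and, using \eqref{eq:S}, that for all $k,l$
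\[
d\langle X^k,B\rangle=\sigma_o^k\,ds,\qquad
d\langle X^k,X^l\rangle=\big(\sigma_o^k(\sigma_o^l)\trans+\mathbf 1_{\{k=l\}}S^k(S^k)\trans\big)\,ds.
\]
Consequently the continuous martingales
\[
R^k=X^k-X_t^k-\int_t^\cdot b^k\,ds-\int_t^\cdot\sigma_o^k\,dB
\]
are orthogonal to $B$ and to one another, and $d\langle R^k\rangle=S^k(S^k)\trans ds$.

\emph{Step 3: the residual noise is idiosyncratic.} Adjoin independent Brownian motions $\check W^k$, independent of $\Xi$, and set
\[
\widetilde W^k=\int_t^\cdot(S^k)^+\,dR^k+\int_t^\cdot\big(I-(S^k)^+S^k\big)\,d\check W^k.
\]
Since $S^+S$ is an orthogonal projection and $SS^+S=S$, computing brackets gives $d\langle\widetilde W^k\rangle=I\,ds$ and $dR^k=S^k\,d\widetilde W^k$. By L\'evy's characterization, $B,\widetilde W^1,\widetilde W^2,\dots$ are independent Brownian motions, independent of $(X_t^k)_{k\ge1}$. In particular, the pairs $\chi^k=(X_t^k,\widetilde W^k)$ are i.i.d.

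Each $\chi^k$ is built from $(B,\lambda,X^k,\check W^k)$ by the same formulas. By (a), the law of $(B,\lambda,\chi^k)$ therefore does not depend on $k$. For bounded measurable $F$ and $G$, the law of large numbers gives
\[
\E\big[F(B,\lambda)G(\chi^1)\big]=\E\Big[F(B,\lambda)\,\frac1N\sum_{k=1}^NG(\chi^k)\Big]\ \xrightarrow[N\to\infty]{}\ \E[F(B,\lambda)]\;\E[G(\chi^1)].
\]
Thus $\chi^1$ is independent of $(B,\lambda)$.

\emph{Step 4: uniqueness.} Let $Y$ be the strong solution of \eqref{eq:relaxed} with initial state $X_t^1$ and noises $(B,\widetilde W^1)$. It is a function of $(\chi^1,B)$, so Step 3 gives $\Lc(Y_s|B,\lambda)=\Lc(Y_s|B)=\mu_s^\bh$. By (b), conditionally on $(B,\lambda)$ the pair $(X_s^1,Y_s)$ is a coupling of $\lambda_s$ and $\mu_s^\bh$. Hence
\begin{align}\label{eq:coupling}
\E\,\Wc_2^2(\lambda_s,\mu_s^\bh)\le\E|X_s^1-Y_s|^2.
\end{align}
The process $X^1$ solves the same equation as $Y$, with the same initial state and noises, but with $\lambda$ in place of $\mu^\bh$. Assumption \ref{ass:policy}(iii) and \eqref{eq:coupling} yield
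\[
\E|X_s^1-Y_s|^2\le C\int_t^s\E|X_u^1-Y_u|^2\,du.
\]
By Gronwall's lemma $X^1=Y$. Then \eqref{eq:coupling} and the continuity of both flows give $\lambda=\mu^\bh$.
\end{proof}

\section{Two Examples}\label{sec:examples}

In both examples $d=1$, $\Ac=\R$, $[t,T]=[0,1]$, $\xi=0$, $b=a$, $\sigma=\sigma_o=r=0$, $\beta=0$ and $\eta=1$. The policy is $\bh(\cdot|s,x,\nu)=\mathcal N(\theta(s),1)$ for a bounded Borel function $\theta$, which is admissible in the sense of \citet[Definition 2.2]{RenI}. Writing $\bar\nu$ for the mean of $\nu$, we have
\[
\bar\mu_s^\bh=\int_0^s\theta(u)\,du,\qquad\bar\mu_s^\Dc=\int_0^s\theta(\delta(u))\,du.
\]

\subsection{A policy that is only measurable in time}\label{sec:ex1}

Let $\theta$ be the indicator function of the rationals, $\hat J(s,\nu)=\bar\nu$ and $\hat q^0=0$. All hypotheses hold except Assumption \ref{ass:policy}(ii). The process $M^\bh=0$ is a martingale, while $M_s^\Dc=s$ on every uniform grid. Both conclusions of Theorem \ref{thm:main} fail. Admissibility must therefore be understood to include some regularity in time.

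\subsection{Absence of a rate}

Let $\theta(s)=s$, $\hat J=0$ and $\hat q^0(s,\nu,\bh)=w(|\bar\nu-s^2/2|)$, where $w$ is bounded, continuous and nondecreasing with $w(0)=0$. All hypotheses hold, and $M^\bh=0$. On a uniform grid with $|\Dc|\le1/4$, we have $\int_0^s(u-\delta(u))\,du\ge|\Dc|/8$ for $s\ge1/2$. Hence
\[
\E\Big[\int_0^1d\big(M_s^\bh-M_s^\Dc\big)\Big]=\int_0^1w\Big(\int_0^s(u-\delta(u))\,du\Big)ds\ \ge\ \frac12\,w\big(|\Dc|/8\big),
\]
which can tend to zero arbitrarily slowly. The order $|\Dc|^{1/2}$ that appears in the proof of \citet[Theorem 3.4]{RenII}, though not in its statement, thus requires more than a continuous Iq-function. We make no claim about rates for smoother data.

\end{document}
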